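# Blocking Flows and Minimax Regret for Stochastic Shortest Path with Õ(S) Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many policy updates are needed for minimax regret in Stochastic Shortest Path (SSP). Chen et al. (2021) obtain regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ with $\tilde O(SAB_\star/c_{\min})$ updates, and the sparsest horizon-free algorithm we know of uses $\tilde O(SA)$. We obtain the same regret with $\tilde O(S)$ updates and no knowledge of $B_\star$. A second algorithm deploys only $\tilde O(S)$ stationary policies and keeps the minimax leading term. We also show that $\tilde\Omega(S)$ updates are necessary. Both algorithms plan by solving a flow problem whose capacities are the current sample counts.

## 1 Introduction

In SSP, a learner repeatedly travels to a goal state in an unknown environment and pays for every step. Let $S$, $A$ and $K$ be the numbers of states, actions and episodes. Let $B_\star$ bound the optimal expected cost from any state, and let $c_{\min}$ be the smallest cost.

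After the first regret bound of Tarbouriech et al. (2020), Rosenberg et al. (2020) proved the lower bound $\Omega(B_\star\sqrt{SAK})$. It was matched by Cohen et al. (2021) and by EB-SSP (Tarbouriech et al., 2021), which replans $\tilde O(SA)$ times. Our starting point is SVI-SSP (Chen et al., 2021, Theorem 5), which was designed for sparse updates. It has regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ and makes $\tilde O(SAB_\star/c_{\min})$ single-entry updates. When $B_\star$ is unknown, the lower-order term of both EB-SSP and SVI-SSP grows to $B_\star^3S^3A$.

Those algorithms let every state-action pair trigger updates. We show that the resulting factor $A$ can be removed.

- In Section 4, **BF-SSP** achieves regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ with $\tilde O(S)$ updates, without knowing $B_\star$. Its deployed policies keep $O(\log S)$ bits of internal state.
- In Section 5, **Stationary BF-SSP** deploys $\tilde O(S)$ stationary randomized policies. Given $B_\star$, its regret is $\tilde O(B_\star\sqrt{SAK}+B_\star S^5A)$.
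- In Section 6, we prove that $\tilde\Omega(S)$ updates are needed for any polynomial regret bound, in either policy class.

The upper bounds are horizon-free: they depend on $1/c_{\min}$ only through logarithms. Each of our updates solves linear programs, so it is more expensive than one update of SVI-SSP. Appendix A compares the guarantees.

**Techniques.** We plan many trajectories at once and forbid the plan from using any pair more often than its current count. If no pair of a fixed optimal policy is at capacity, the plan is optimistic. Otherwise the plan is *blocked*, and executing it multiplies the count of such a pair by a constant factor. The optimal policy has fewer than $S$ pairs, so blocking can occur only $\tilde O(S)$ times. A blocked plan also costs no more than the learner's past average, since the past trajectory supplies a feasible flow.

**Related Work.** Bai et al. (2019) and Qiao et al. (2022) study switching costs in finite-horizon MDPs. The closest result to ours is that of Zhang et al. (2022), who obtain the minimax leading term with $O(H+\log\log K)$ batches for horizon $H$. A finite-horizon approximation of SSP needs $H$ of the order of the optimal hitting time, which can be $B_\star/c_{\min}$, so that approach is not horizon-free. Xu et al. (2026) match the regret of SVI-SSP by posterior sampling with $\tilde O(\sqrt{SAK}+SA)$ epochs.

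Several ingredients come from earlier work:

- Flow programs for MDPs are due to Manne (1960). Our name refers to the analogy with Dinitz (1970).
- Discarding rare transitions follows Qiao et al. (2022) and Zhang et al. (2022).
- Skewing the model toward termination and doubling a guess of $B_\star$ follow Tarbouriech et al. (2021).
- Bounding regret by a sum of gaps follows Chen et al. (2021).
- Section 5 builds on the known states of Kearns and Singh (2002).
- Section 6 adapts the combination-lock argument used for finite-horizon batch lower bounds (Zhang et al., 2022).

## 2 Preliminaries

An instance has states $\mathcal S$, goal $g$, initial state $s_{\rm init}$ and $A$ actions. Let $\mathcal S^+=\mathcal S\cup\{g\}$ and $S=|\mathcal S^+|$. Playing a pair $i=(s_i,a_i)$ produces a cost in $[c_{\min},1]$ with mean $c_i$ and a next state with law $P_i$, independently of the past. Both $c$ and $P$ are unknown. We assume that some policy reaches $g$ almost surely from every state.

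**Learning Objective.** Let $V^\star$ be the optimal expected cost to reach $g$, and let $B_\star=\max\{1,\max_sV^\star(s)\}$. The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(s_{\rm init})$.

**Updates.** A *controller* has finitely many modes. Each mode is a stationary randomized policy, which may also pass without acting. A fixed randomized rule chooses the next mode from the current mode and the latest move's outcome. A stationary policy is a controller with one mode. An *update* deploys a new controller, at a time that may depend on all the data. A *round* is the period between updates.

**Assumption on $c_{\min}$.** As in Chen et al. (2021), $K$ and $c_{\min}>0$ are known. Zero costs are handled by raising all observed costs to at least $\varepsilon$. If $T_\star$ bounds the optimal policy's expected hitting time, this adds at most $\varepsilon T_\star$ to $B_\star$ and $\varepsilon T_\star K$ to the regret.

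**Other Notations.** For a scale $B\ge2$ and $\delta\in(0,1)$, set
$$\iota=\Big\lceil\kappa\ln\frac{2BSAK}{c_{\min}\delta}\Big\rceil,\qquad \ell=S\iota^5,\qquad \theta=\ell+\Big\lceil\sqrt{K/(SA)}\Big\rceil,$$
$$M=S\iota^2,\qquad T=\lceil\iota^{10}BS^5AK/c_{\min}\rceil.$$
Here $\kappa$ is a large absolute constant, on which the constants in $O(\cdot)$ do not depend. Taking $\kappa$ large makes $\iota$ large and $(\ln T)/\iota$ small, uniformly in the other parameters. Note that $K/\theta\le SA\theta$.

We write $Ph$ and $\mathbb V(P,h)$ for the mean and variance of $h$ under $P$. Let $\phi(x)=x-x^2/4$, whose derivative on $[0,1]$ lies in $[1/2,1]$.

## 3 Planning with Blocking Flows

We add a move called *quit*, which abandons the current plan without acting. Let $V$ be the limit, starting from zero, of the iteration
$$V(s)\leftarrow\min\{B,\ \min_a(c_{s,a}+P_{s,a}V)\},\qquad V(g)=0.$$
Then $0\le V\le\min\{B,V^\star\}$, and the gaps $\Delta_i=c_i+P_iV-V(s_i)$ are nonnegative. Fix a deterministic policy $\pi^\circ$ that plays a zero-gap action where one exists and quits elsewhere. It quits only where $V=B$. The learner knows neither $V$ nor $\pi^\circ$.

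### 3.1 The model

Statistics are frozen at the start of each round. Let $n_i$ and $n_i(s')$ be the visit and transition counts, and $C_i$ the total cost observed at $i$. Let $C=\sum_iC_i$, and let $k$ be the number of completed episodes. Define
$$w_i=n_i+\ell,\qquad u_i=\frac{\ell}{w_i},\qquad \tilde c_i=\frac{C_i}{w_i},\qquad \tilde P_i(s')=\frac{n_i(s')\,\mathbb I\{n_i(s')\ge16\iota^3\}}{w_i}.$$
The remaining mass of $\tilde P_i$, which is at least $u_i$, goes to a terminal state $\bot$ with $V(\bot)=0$.

A *segment* runs a stationary policy, with quits allowed, in the real environment. After each play of $i$, the learner tosses a coin with heads probability $p_i=(1-1/\iota)u_i$. The segment ends at a quit, at heads, or at the goal. Its kernel is therefore $P_i'=(1-p_i)P_i+p_i\mathbb I_\bot$. Tildes mark probabilities and expectations in the model.

The *flow* $(q,z)$ of a policy from $s$ records its expected plays of each pair and quits at each state in the model. Flows are exactly the nonnegative solutions of
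$$z(s')+\sum_aq_{s',a}=\mathbb I\{s'=s\}+\sum_iq_i\tilde P_i(s')\qquad(s'\in\mathcal S).\tag{1}$$
Every flow satisfies $\langle q,u\rangle\le1$. Write $L=\langle q,\tilde c\rangle$ for its cost.

Let $\gamma_i$ be the infimum of $(L+B)/q_i$ over flows from all states, which is computable by linear programming. The exploration bonus is
$$b_i=\min\Big\{\frac{B\iota\theta}{w_i},\frac{\gamma_i}{4S}\Big\}+4Bu_i,\qquad\text{so that}\quad Bu_i\le b_i\le\frac{2B\iota\theta}{w_i}.$$
For the analysis, put $\xi_i=\tilde c_i+\tilde P_iV-c_i-P_iV$ and $\sigma_i=\tilde c_i+\mathbb V(\tilde P_i,V)/B$.

The statistics are *accurate* if they satisfy the standard concentration bounds (5) in Appendix B. Lemmas 1–4 assume accuracy. Lemmas 1–3 are proved in that appendix.

**Lemma 1.** For every pair $i$:

(a) $\sum_{s'\in\mathcal S^+}P_i'(s')\big(\tilde P_i(s')/P_i'(s')\big)^\iota\le1$, with $0/0=0$.

(b) $P_i'\phi(h)\le\phi(\tilde P_ih)+45u_i/\iota$ for every $h:\mathcal S^+\cup\{\bot\}\to[0,1]$.

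(c) $|\xi_i|\le\lambda\sigma_i+B\iota/(\lambda w_i)+3Bu_i$ for every $\lambda>0$.

**Lemma 2.** Fix any stationary policy with quits.

(a) Let $\mathcal E$ be the event that a given pair is played at least $j$ times, or that a given subset of $\mathcal S$ is reached. Then $\widetilde{\Pr}(\mathcal E)\le e(\Pr(\mathcal E)+e^{-\iota})$.

(b) Assign nonnegative charges $f$ to pairs and quits, with $f_i\ge Bu_i$. Let $h(s)$ be the expected total charge in the model from $s$. If $h\le\iota B/180$ everywhere, a real segment from $s$ has expected total charge at most $4h(s)$.

**Lemma 3.** We have $|\xi_i|\le\sigma_i/\theta+b_i$. Every flow from $s$ satisfies
$$L+\langle z,V\rangle-V(s)=\langle q,\Delta+\xi\rangle,\qquad \langle q,\sigma\rangle\le6L+18B,\qquad\langle q,b\rangle\le L/4+5B.$$
If $\langle q,\Delta\rangle=0$, then $L\le13B$.

### 3.2 Plans

A plan has a source $s$, a demand $N\ge1$, a set $Z\subseteq\mathcal S$ where quitting is compulsory, and quitting prices $J$. We require the following.

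**Property 1 (Admissible prices).** On $Z$, $J=0$. Outside $Z$, $V\le J\le15B$, and $J=V$ wherever $\pi^\circ$ quits.

The plan is an optimal solution of the linear program
$$\min\ F=\langle q,\tilde c-b\rangle+\langle z,J\rangle\quad\text{over flows from $s$ with } Nq\le w\text{ and } q_i=0\text{ for }s_i\in Z.\tag{2}$$
Quitting immediately is always feasible. The plan's policy chooses moves in proportion to $(q,z)$ and quits at states with no flow. We call the plan *blocked* if $Nq_i=w_i$ for some pair $i$ of $\pi^\circ$.

A segment is charged $\Delta_i+Bu_i$ for each play of $i$, and $(J-V)_+(s')$ for quitting at $s'$. Let $X$ be its total charge.

**Lemma 4.** Under Property 1:

(a) From every state $s'$, the objective value of the plan's policy is at most $J(s')$.

(b) If the plan is not blocked, then $F\le V(s)+O(B/\theta)$.

(c) If $s=s_{\rm init}$ and $N\le k$, then $F\le C/k$.

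(d) From every state, $\mathbb EX=O(B)$. From the source,
$$\mathbb EX\le4(F-V(s))+12\langle q,b\rangle+4Bz(Z)+O(B/\theta).$$

*Proof.* (a) This is immediate at states with no flow. If it failed at a state with positive flow, always quitting there would lower the objective without increasing any $q_i$.

(b) By Lemma 3, any flow from any state $s$ satisfies
$$F-V(s)=\langle q,\Delta+\xi-b\rangle+\langle z,J-V\rangle.\tag{3}$$
For $\pi^\circ$ stopped on $Z$, the right side is at most $\langle q,\sigma\rangle/\theta=O(B/\theta)$. If the plan is not blocked, mixing it with a small enough amount of this flow preserves feasibility. Optimality gives the claim.

(c) Every arrival at a state, including a reset after reaching $g$, is followed by an action there, except possibly the latest arrival. Since $\ell\ge1$,
$$\sum_aw_{s',a}\ge k\,\mathbb I\{s'=s_{\rm init}\}+\sum_iw_i\tilde P_i(s').$$
Consider the policy that plays in proportion to $w$ outside $Z$ and quits on $Z$. Iterating (1) from zero shows that its flow has $q\le w/k$. It is thus feasible, with objective at most $\langle w,\tilde c\rangle/k=C/k$.

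(d) Part (a) and Lemma 3 give $L\le27B$ from every state. By (3), the expected charge in the model is at most
$$F-V(s)+3\langle q,b\rangle+Bz(Z)+O(B/\theta).$$
The same bound applies from any starting state, with the corresponding flow, and is always $O(B)$. Apply Lemma 2(b). ∎

### 3.3 A generic template

> **Algorithm 1 (Template).** In each round:
> 1. Freeze the statistics and choose $Z,J$ satisfying Property 1.
> 2. Start each episode with an *opening* segment, planned with demand $N_1=\max\{N_0,k/(S\iota)\}$, where $N_0=A\theta\iota$.
> 3. Any other planned segment uses the current state as its source and has demand $N_0$. Unplanned steps may occur between segments.
> 4. Give a segment with demand $N$ the *weight* $1/N$. Once the round's weights total at least one, end it before starting another planned segment.

Call a round *regular* if it is among the first $M$, starts after at most $T$ steps, and has accurate statistics, as do all earlier rounds. This is determined when the round starts. Below, $j$ ranges over planned segments in regular rounds.

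Each high-probability claim uses the martingale bounds of Lemma 8 in Appendix D. For fixed $B$, we use them at most $SA(M+1)+O(1)$ times. Including the failure of accuracy, the total failure probability is at most $e^{-\iota/4}\le\delta/B$.

The next lemma is what removes the factor $A$.

**Lemma 5.** Let $\Lambda=3+11\ln(1+T)$. With high probability, $\sum_jq_{j,i}/w_{j,i}\le\Lambda$ for every pair $i$. Consequently, blocked segments have total weight at most $S\Lambda$.

*Proof.* Fix a pair and a round, and omit the subscript $i$. Let $m_j$ count the pair's plays in segment $j$, and let $a=\lceil1/u\rceil\le2/u$. In the model, each play terminates with probability at least $u$. Hence
$$\tilde{\mathbb E}(m_j-a)_+\le(1-u)^aq_j\le q_j/e.$$
Set $Y_j=u\min\{m_j,a\}/2\in[0,1]$. Applying Lemma 2(a) to the events $\{m_j\ge1\},\dots,\{m_j\ge a\}$ gives
$$\mathbb EY_j\ge\frac{1-1/e}{2e}uq_j-e^{-\iota}\ge\frac{uq_j}{9}-e^{-\iota}.$$

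Let $x$ be the sum of $q_j$ in this round, and $m$ the actual number of plays in it. The round has at most $T$ planned segments, so Lemma 8(a) gives $ux\le9um+27\iota$. Its total weight is at most two, so the capacities give $x\le2w$. Therefore
$$\frac xw\le\min\Big\{2,\frac{9m}w\Big\}+\frac{27\iota}\ell\le11\ln\frac{w+m}{w}+\frac{27\iota}\ell.$$
The logarithms telescope over all regular rounds but the last, which contributes at most two. Since $27\iota M\le\ell$, the first claim follows.

A blocked segment has weight $q_{j,i}/w_{j,i}$ for some pair $i$ of $\pi^\circ$, and there are fewer than $S$ such pairs. ∎

**Theorem 1.** Let $\Phi=\sum_jX_j$, and let $N_Z$ count the segments that reach $Z$. Let $\bar R$ be the maximum of $(C-kV(s_{\rm init}))_+$ at the starts of regular rounds. With high probability,
$$\Phi\le O\Big(\frac{\ln T}{\iota}\Big)\bar R+O(\iota^2BSA\theta+BN_Z).$$
Moreover, opening segments have total weight at most $M/2$.

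*Proof.* We sum the terms of Lemma 4(d).

- There are at most $K+M(N_0+1)$ segments, so the terms $O(B/\theta)$ total $O(BSA\theta)$. By Lemma 4(b), this also covers $F-V(s)$ for unblocked segments.
- Lemma 4(a,c) gives $N(F-V(s))\le15BN_0+\bar R/(S\iota)$ for every segment. By Lemma 5, the sum of $F-V(s)$ over blocked segments is at most $15BN_0S\Lambda+\Lambda\bar R/\iota$.
- Lemma 5 gives $\sum_j\langle q_j,b_j\rangle\le2B\iota\theta SA\Lambda$.
- Lemmas 2(a) and 8(a) give $\sum_jz_j(Z)=O(N_Z+\iota)$.

Lemma 8(b) now gives the bound on $\Phi$.

A round has at most $N_1+1$ opening segments. If one of them starts episode $k'$, then $k'\le k+N_1+2\le(S\iota+3)N_1$. Their total weight over all rounds is thus at most $(S\iota+3)(1+\ln K)\le M/2$. ∎

The last ingredient converts gaps into costs. It is proved in Appendix B.

**Lemma 6.** Consider disjoint runs of steps, each contained in an episode and delimited by stopping times. With high probability, at all times, their total cost is at most
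$$(1+8/\theta)\sum_{\rm runs}V(\text{first state})+2\sum_{\text{their steps }t}\Delta_{i_t}+4B\iota\theta.$$

## 4 A Parameter-free Algorithm with Õ(S) Updates: BF-SSP

> **Algorithm 2 (BF-SSP).** Run phases with $B=2,4,8,\dots$ until $K$ episodes are complete. In each phase, reset the statistics and run at most $M$ rounds of Algorithm 1 with $Z=\emptyset$ and $J\equiv B$. Take no unplanned steps, and end a round exactly when its weights total at least one.

Property 1 clearly holds. Each round deploys a controller with $S$ modes: one opening plan and one plan for each source in $\mathcal S$. A quit is a pass that changes the mode.

**Theorem 2.** With probability at least $1-\delta$, BF-SSP makes $O(S\iota^2\log(2B_\star))$ updates and ensures
$$R_K=O\big(\iota^2B_\star\sqrt{SAK}+\iota^7B_\star S^2A\big),$$
where $\iota$ is evaluated at $B=4B_\star$.

*Proof.* Fix a phase and apply Lemma 6 to its episodes. Only the first can start away from $s_{\rm init}$. Throughout the regular rounds, the running totals therefore satisfy
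$$C-kV(s_{\rm init})\le2\Phi+O(\iota BSA\theta).$$
Substitute this into Theorem 1, where $N_Z=0$. Since $(\ln T)/\iota$ is small, both $\Phi$ and $C-kV(s_{\rm init})$ are at most $O(\iota^2BSA\theta)$.

In particular, the regular rounds cost less than $c_{\min}T$ and so take fewer than $T$ steps. Hence every round of the phase is regular. As $V\le V^\star$, the phase contributes $O(\iota^2BSA\theta)$ to the regret, whether or not $B$ bounds $B_\star$.

Now suppose $B\ge2B_\star$. Each quit is charged at least $B/2$, so there are at most $2\Phi/B$ quits. By Lemma 8(b), there are at most $2\Phi/B+2\iota$ heads. Every non-opening segment, except possibly the phase's first, follows a quit or heads. These segments have total weight
$$O(\iota^2SA\theta)/N_0=O(S\iota)<M/2.$$
The phase has total weight below $M$, so all remaining episodes finish within it.

Thus $B$ never exceeds $4B_\star$. Summing the regrets, update counts and failure probabilities over phases completes the proof. ∎

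**Comparison with SVI-SSP and EB-SSP.** Theorem 2 has the regret these algorithms achieve when given $B_\star$. It improves their parameter-free lower-order term by a factor of $B_\star^2S$. Up to logarithms, it reduces their update bounds by factors of $AB_\star/c_{\min}$ and $A$, respectively.

## 5 Keeping the Policy Stationary: Stationary BF-SSP

A stationary policy cannot change plans when a segment ends, so it must be safe from every state. We therefore separate a zone $Z$ around poorly explored states and use flow planning outside it. In this section, $B\ge2B_\star$ is given, so $\pi^\circ$ never quits.

All pairs are initially *open*. Let $A_s$ be the number of open actions at $s$, and let $U=\{s:A_s>0\}$. Each state has a clock $t_s$, initially $\ell$, which advances by $1/A_s$ whenever an action is taken at $s\in U$. Set
$$\epsilon=\frac1{S^2\iota^3},\qquad \underline c_i=\frac{(C_i-3\iota)_+}{2w_i}.$$

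> **Algorithm 3 (Stationary BF-SSP).** At the start of each round:
> 1. Solve for $W$, with $W(g)=1$ and $W=0$ on $U\cup\{\bot\}$, such that at all other states
> $$W(s)=\min_a\omega_{s,a},\qquad\text{where }\ \omega_i=\min\{1,\ \underline c_i/B+\tilde P_iW\}.$$
> Permanently close every open pair with $u_i\le\epsilon\omega_i$. Repeat this step until $U$ stops changing.
> 2. Choose $\alpha\in[\frac12,1-\frac1{2S}]$ such that no state has $W\in(\alpha,\alpha+\frac1{2S})$. Set $Z=\{s\in\mathcal S:W(s)\le\alpha\}$.
> 3. Let $\rho$ minimize the model cost of reaching $Z\cup\{g,\bot\}$ without quitting, and let $L_\rho$ be its value. Set $J=2B+L_\rho$ outside $Z$ and $J=0$ on $Z$. Compute the opening plan.
> 4. Deploy the following stationary policy. On $U$, choose a uniformly random open action. On $Z\setminus U$, minimize $\omega_{s,a}$. Outside $Z$, follow the plan, replacing each quit by $\rho(s)$.

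The equation in step 1 is a contraction, and $\alpha$ exists by the pigeonhole principle. Lemma 3 gives $L_\rho\le13B$, so Property 1 holds.

Coins and quits now serve only to divide the trajectory into pieces. Each episode starts with its opening segment and continues with pieces of three kinds:

- A *walk* starts outside $Z$ and ends on reaching $Z\cup\{g\}$.
- An *approach* starts in $Z\setminus U$ and ends on reaching $U$ or leaving $Z$.
- A *probe* starts in $U$, takes at least one step, and ends on reaching $U$ or leaving $Z$.

Reaching $g$ counts as leaving $Z$. A round ends when its weights total at least one or some $\lfloor\log_2(t_s/\ell)\rfloor$ has increased. This test is made between pieces, except that a quit outside $Z$ is always followed by its walk first.

**Lemma 7.** In a regular round:

(a) From every starting state, walks and approaches have expected cost $O(B)$.

(b) An approach reaches $U$ with probability at least $1/(8S)$.

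(c) A probe beginning with pair $i$ satisfies $\mathbb E[\text{cost}/B+\mathbb I\{\text{leaves }Z\}]=O(u_i/\epsilon)$.

The proof is in Appendix C.

**Theorem 3.** If $B\ge2B_\star$, then with probability at least $1-\delta$, Algorithm 3 deploys at most $S\iota^2$ stationary policies and ensures
$$R_K=O\big(\iota^2B\sqrt{SAK}+\iota^9BS^5A\big).$$

*Proof.* We first restrict attention to regular rounds.

*Probes.* Lemma 8(a) gives $t_{s_i}-\ell\le2n_i+2\iota$ for every open pair, and hence $t_{s_i}\le2w_i$. While $t_s\in[2^h\ell,2^{h+1}\ell)$, at most $A2^h\ell+1$ probes start at $s$. Their statistics were frozen with the clock in the same interval, so each has $u_i\le2^{1-h}$. The values $u_i$ of all probes thus sum to $O(SA\ell\iota)$.

Let $D$ count the probes that leave $Z$. Lemmas 7 and 8(b) give
$$D+(\text{cost of probes})/B=O(SA\ell\iota/\epsilon)=O(\iota^9S^4A).$$

*Approaches.* An approach that reaches $U$ is followed by probes until one leaves $Z$ or the round ends. There are therefore at most $D+M$ such approaches. By Lemmas 7(b) and 8(a), the total number of approaches is $Y=O(\iota^9S^5A)$. The same counting gives $N_Z\le Y+D+M$.

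*Walks.* A walk follows a quit outside $Z$, heads in an opening segment, a piece leaving $Z$, or an update. Each such quit is charged at least $B$, and there are at most $2\Phi/B+2\iota$ heads. So there are $O(\Phi/B+\iota^9S^5A)$ walks.

Lemmas 7(a) and 8(b) bound the costs of walks and approaches. Lemma 6 bounds the cost of opening segments. Together they give, at all times,
$$C-kV(s_{\rm init})\le O(\Phi+\iota BSA\theta+\iota^9BS^5A).$$
Substituting into Theorem 1 and absorbing $\Phi$ yields the stated regret bound for the regular rounds.

These rounds again cost less than $c_{\min}T$. At most $M/2$ of them end because of weights, and $O(S\ln T)$ because of clocks. The sum is less than $M$, so every round is regular. ∎

**Time Complexity.** Both algorithms plan by solving a total of $\mathrm{poly}(S,A,\iota)$ linear programs of size $\mathrm{poly}(S,A)$. This count stays polylogarithmic in $K$ when zero costs are raised to $1/\mathrm{poly}(K)$. Chen et al. (2021, Appendix A) asked for a stationary learner whose time complexity avoids the dependence on $K$ caused by this perturbation. Algorithm 3 achieves this for its planning, up to logarithms.

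## 6 A Matching Lower Bound

**Theorem 4.** Let $S,A\ge2$, $K,Q\ge1$ and $R\ge0$. Put $n=S-1$ and $d=\lceil\log_A(2n(R+1)Q)\rceil$. For every learner whose controllers have at most $Q$ modes, there is an instance with $B_\star=1$ and $c_{\min}=1/n$ on which, with probability at least $1/2$, either $R_K>R$ or the learner makes at least $n/d$ updates.

*Proof.* Take states $1,\dots,n$, with $s_{\rm init}=1$ and $g=n+1$. Choose a correct action independently and uniformly at each state. It costs $1/n$ and advances one state. Every other action costs one and returns to state 1. Thus $R_K\le R$ allows at most $R$ wrong actions.

Let $D$ be the largest state whose correct action has been played before a given round, or zero if there is none. Conditionally on the history, the correct actions at $D+2,\dots,n$ remain uniform. To increase $D$ by more than $d$, the controller must enter $D+2$ and play the next $d$ correct actions consecutively.

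Let $p(y,x)$ be the probability that it does so from mode $y$ when these actions form the word $x\in[A]^d$. The costs and states observed along a correct path do not depend on $x$. Hence $\sum_xp(y,x)\le1$ for every $y$.

Given $x$, each entry into $D+2$ succeeds with probability at most $\sum_yp(y,x)$. Averaging over $x$, one of the first $R+1$ entries succeeds with probability at most
$$(R+1)QA^{-d}\le\frac1{2n}.$$
Successive entries in the first episode are separated by a wrong action. Finishing that episode with fewer than $n/d$ rounds and regret at most $R$ therefore requires such a success in one of the first $n$ rounds. This has probability at most $1/2$, and some fixed choice of correct actions satisfies the same bound. ∎

When $R$ and $Q$ are polynomial in $S,A,K$, this gives $\Omega(S/\log(SAK))$ updates. The worst-case update counts in Theorems 2 and 3 are thus optimal up to logarithmic factors. Whether stationary policies can also attain the lower-order term $B_\star S^2A$ with $\tilde O(S)$ updates remains open.

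## Appendix A: A Summary of Bounds

All rows have leading regret term $B_\star\sqrt{SAK}$. Logarithmic factors are omitted.

| Algorithm | Needs $B_\star$ | Lower-order term | Updates | Stationary |
|---|---|---|---|---|
| SVI-SSP | yes | $B_\star S^2A$ | $SAB_\star/c_{\min}$ | yes |
| OPSRL-SSP | yes | $B_\star S^2A$ | $\sqrt{SAK}+SA$ | yes |
| EB-SSP | yes | $B_\star S^2A$ | $SA$ | yes |
| EB-SSP, parameter-free | no | $B_\star^3S^3A$ | $SA$ | yes |
| **Theorem 2** | no | $B_\star S^2A$ | $S$ | no ($S$ modes) |
| **Theorem 3** | yes | $B_\star S^5A$ | $S$ | yes |

## Appendix B: Omitted Details for Section 3

Let $\hat c$ and $\hat P$ be the empirical cost and transition law of a pair with $n\ge1$ samples. Accuracy means that every such pair satisfies, for all $s'\in\mathcal S^+$,
$$\Big|\sqrt{\hat P(s')}-\sqrt{P(s')}\Big|\le\sqrt{\frac\iota n},\qquad|\hat c-c|\le\sqrt{\frac{\hat c\iota}n}+\frac\iota n,\qquad|(\hat P-P)V|\le\sqrt{\frac{\mathbb V(\hat P,V)\iota}n}+\frac{B\iota}n.\tag{5}$$

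For fixed $n$ and $s'$, the first bound fails with probability at most $2e^{-\iota}$, by Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. The others follow from Theorem 1 of Audibert et al. (2009): for $n$ i.i.d. variables in $[0,a]$ with empirical variance $\hat v$, the empirical mean has error at most $\sqrt{2\hat vx/n}+3ax/n$ with probability at least $1-3e^{-x}$. Taking $x=\iota/3$, accuracy holds for all pairs and all $n\le T$ except with probability $SAT(2S+6)e^{-\iota/3}$.

**Proof of Lemma 1.** Omit $i$ and let $\tau=16\iota^3$. If $n=0$, then $u=1$ and $\tilde P=\mathbb I_\bot$, and all claims are immediate. Assume $n\ge1$.

(a) For a retained transition, let $y=\hat P(s')/P(s')$. By (5), $|y^{-1/2}-1|\le1/(4\iota)$. It follows that $y\le1+1/\iota$ and $P(s')(y-1)^2\le6\iota/n$. A discarded transition has $P(s')\le2\tau/n$.

Using $y^\iota\le e^{\iota(y-1)}\le1+\iota(y-1)+\iota^2(y-1)^2$, we get
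$$\sum_{\rm retained}P(s')y^\iota\le1+\frac{2\iota S\tau+6S\iota^3}{n}\le1+\frac\ell n.$$
On retained transitions, $\tilde P/P'=y/(1+\ell/(\iota n))$ and $P'\le P$. The claim follows from $(1+\ell/(\iota n))^\iota\ge1+\ell/n$.

(b) Let $d^2=\sum(\sqrt{P'}-\sqrt{\tilde P})^2$. Pass from $P'$ to $\tilde P$ through $(1-u)P+u\mathbb I_\bot$ and $(1-u)\hat P+u\mathbb I_\bot$. Bound the middle squared distance by (5), and the other two by $\ell_1$ distances. This gives
$$d^2\le3\Big(\frac{2u}\iota+\frac{S\iota}w+\frac{2S\tau}w\Big)\le\frac{9u}\iota.$$
Put $v=\mathbb V(\tilde P,h)$ and $\psi=\phi(h)-\phi(\tilde Ph)$. Then $\tilde P\psi=-v/4$ and $|\psi|\le|h-\tilde Ph|\le1$. Expand
$$P'-\tilde P=(\sqrt{P'}-\sqrt{\tilde P})^2+2(\sqrt{P'}-\sqrt{\tilde P})\sqrt{\tilde P}.$$
Cauchy–Schwarz yields $P'\psi\le d^2+2d\sqrt v-v/4\le5d^2$.

(c) Centering at $\tilde PV$ shows that $(n/w)\mathbb V(\hat P,V)\le\mathbb V(\tilde P,V)+B^2S\tau/w$. By (5),
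$$\begin{aligned}|\xi|&\le\frac nw\big(|\hat c-c|+|(\hat P-P)V|\big)+2Bu+\frac{BS\tau}w\\&\le\sqrt{\tilde c\iota/w}+\sqrt{\mathbb V(\tilde P,V)\iota/w}+3Bu.\end{aligned}$$
Apply AM–GM to the two roots. ∎

**Proof of Lemma 2.** (a) Let $\mathcal L$ be the product of the ratios $\tilde P/P'$ along a real segment, set to zero at $\bot$. By Lemma 1(a), $\mathcal L^\iota$ is a supermartingale. Stop it when $\mathcal E$ occurs. Hölder's inequality gives
$$\widetilde{\Pr}(\mathcal E)=\mathbb E[\mathcal L\,\mathbb I_{\mathcal E}]\le\Pr(\mathcal E)^{1-1/\iota}\le e\max\{\Pr(\mathcal E),e^{-\iota}\}.$$

(b) Let $H=\iota B/180$, let $h=0$ after termination, and let $\bar f(s)$ be the expected one-move charge. We have $45u_i/\iota\le f_i/(4H)$. By Lemma 1(b) and Jensen's inequality, the expected next value of $\phi(h/H)$ is at most
$$\phi\Big(\frac{h(s)-\bar f(s)}H\Big)+\frac{\bar f(s)}{4H}\le\phi\Big(\frac{h(s)}H\Big)-\frac{\bar f(s)}{4H}.$$
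Sum over the segment and use $0\le\phi(x)\le x$. ∎

**Proof of Lemma 3.** Multiplying (1) by $V$ and summing gives the identity. Doing the same with $V^2$ gives
$$\sum_iq_i\big(\tilde P_iV^2-V(s_i)^2\big)\le B^2.$$
Also, $V(s_i)-\tilde P_iV=\tilde c_i-\Delta_i-\xi_i$, so $V(s_i)^2-(\tilde P_iV)^2\le2B(\tilde c_i+|\xi_i|)$. Together these imply
$$\langle q,\sigma\rangle\le3L+B+2\langle q,|\xi|\rangle.$$

For $\lambda\ge1/(72S)$, Lemma 1(c) gives $|\xi_i|\le\lambda\sigma_i+4Bu_i$. Taking $\lambda=1/4$ proves $\langle q,\sigma\rangle\le6L+18B$. If $\langle q,\Delta\rangle=0$, then $L\le B+\langle q,|\xi|\rangle$, and taking $\lambda=1/12$ proves $L\le13B$.

The variance bound holds for every flow, so $\sigma_i\le18\gamma_i$. Taking $\lambda=1/(72S)$ gives $|\xi_i|\le\gamma_i/(4S)+4Bu_i$. Combined with Lemma 1(c) at $\lambda=1/\theta$, this proves $|\xi_i|\le\sigma_i/\theta+b_i$.

Finally, each vertex of the flow polytope has at most $S$ nonzero coordinates, and so satisfies $\langle q,\gamma\rangle\le S(L+B)$. This extends to all flows by linearity. Hence $\langle q,b\rangle\le(L+B)/4+4B$. ∎

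**Proof of Lemma 6.** Let $\bar V=V-V^2/(B\theta)$, so $0\le\bar V\le V$. For a step from $s$ to $s'$ with cost $y$, define
$$d=V(s')-V(s),\qquad\zeta=(1-4/\theta)y+\bar V(s')-\bar V(s).$$
With $\beta=1-2V(s)/(B\theta)\in[1-2/\theta,1]$, we have
$$\zeta\le\beta(y+d)-(y+d^2/B)/\theta,\qquad\zeta^2\le2B(y+d^2/B).$$
Since $\mathbb E(y+d)=\Delta_i\ge0$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb Ee^{\zeta/(2B\theta)}\le e^{\Delta_i/(2B\theta)}.$$
By Ville's inequality, $\sum\zeta\le\sum\Delta_{i_t}+2B\theta\iota$ at all times, except with probability $e^{-\iota}$. The increments of $\bar V$ over a run total at least $-V(\text{first state})$. Divide by $1-4/\theta$ to conclude. ∎

## Appendix C: Omitted Details for Section 5

**Proof of Lemma 7.** By (5), $|\hat c_i-c_i|\le\hat c_i/2+3\iota/(2n_i)$. Hence, including when $n_i=0$,
$$\underline c_i\le c_i\le3\underline c_i+2u_i\le2\tilde c_i+2u_i.\tag{6}$$

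*Closed pairs.* Let $r=\iota/(\iota-1)$. For each function $W$ computed so far, with the model used to compute it, Hölder's inequality and Lemma 1(a) give $(\tilde P_iW)^r\le P_iW^r$. The map $x\mapsto x^r$ is 2-Lipschitz on $[0,1]$. Thus every pair satisfies
$$W(s_i)^r\le\omega_i^r\le P_iW^r+2c_i/B.$$
If this $W$ closed $i$, then $W(s_i)=0$ and $\omega_i\ge u_i/\epsilon\ge1/(T+1)$. It follows that $\omega_i^r\ge u_i/(e\epsilon)$, and $u_i$ can only decrease afterwards.

At most $M+S\le2M$ functions $W$ have been computed. Let $\Psi=e\epsilon\sum_WW^r$ and $\eta=11\epsilon M=11/(S\iota)$. Summing the inequalities above gives
$$u_i\le P_i\Psi-\Psi(s_i)+\eta c_i/B\qquad\text{for every closed pair }i.\tag{7}$$
Moreover, $0\le\Psi\le\eta$, and $\Psi=0$ on the current set $U$ because $U$ only shrinks.

*Approaches.* Now let $W$ be the current function. Lemma 1(b) implies
$$P_i\phi(W)\le\phi(\tilde P_iW)+2u_i.\tag{8}$$
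The pair played at $s\in Z\setminus U$ is closed and satisfies $W(s)=\underline c_i/B+\tilde P_iW$. By (6) and (8),
$$P_i\phi(W)\le\phi(W(s))-c_i/(6B)+3u_i.$$
By (7), the potential $G=\phi(W)-3\Psi$ therefore satisfies $P_iG\le G(s)-c_i/(7B)$. Since $G$ is bounded and costs are positive, approaches have finite expected length.

We have $G=0$ on $U$ and $G\le\phi(\alpha)$ on $Z$. On $\mathcal S^+\setminus Z$, the choice of $\alpha$ gives
$$G\ge\phi(\alpha)+\frac1{4S}-3\eta\ge\phi(\alpha)+\frac1{8S}.$$
Optional stopping, for an approach from $s$, yields
$$\frac{\mathbb E[\text{cost}]}{7B}+\Big(\phi(\alpha)+\frac1{8S}\Big)\Pr(\text{leaves }Z)\le\phi(W(s)).$$
Since $7/16\le\phi(\alpha)\le3/4$, this proves (b), and (a) for approaches. It also gives $\mathbb E[\text{cost}/B+\mathbb I\{\text{leaves }Z\}]\le7\phi(W(s))$.

*Probes.* By the last bound, the expectation in (c) is at most $c_i/B+7P_i\phi(W)\le8$. By (6) and (8), it is at most $8\omega_i+16u_i$. The pair is still open, so $\omega_i<u_i/\epsilon$, which proves (c).

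*Walks.* Let $v\le J$ be the objective value function of the plan's policy, from Lemma 4(a). For $s\notin Z$ and $i=(s,\rho(s))$,
$$\tilde c_i-b_i+\tilde P_iv\le2B+\tilde c_i+\tilde P_iL_\rho=J(s).$$
Thus replacing quits by $\rho$ does not increase the objective value. By Lemma 3, the deployed policy stopped on $Z$ has model cost at most $27B$ from every state.

Apply Lemma 2(b) with charges $c_i+Bu_i$, using (6). A real segment of this policy has expected cost $O(B)$. All its pairs are closed, so summing (7) bounds its probability of ending in heads by $O(\eta)\le1/2$. A walk consists of such segments until one ends without heads, and therefore has expected cost $O(B)$. A forced first action $\rho(s)$ after a quit adds at most one. ∎

## Appendix D: Concentration Inequalities

Write $\mathbb E_j$ for expectation conditional on the past before the $j$-th variable. Both bounds below are standard, and the second uses Khasminskii's moment argument.

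**Lemma 8.** Each statement holds for all partial sums with probability at least $1-e^{-\iota}$.

(a) If $Y_j\in[0,1]$, then $\sum\mathbb E_jY_j\le2\sum Y_j+2\iota$.

(b) Suppose each $X_j$ is a sum of nonnegative charges revealed sequentially. Suppose also that each charge, plus the conditional expectation of the later charges in $X_j$, is at most $H$. Then $\sum X_j\le2\sum\mathbb E_jX_j+2H\iota$.

*Proof.* In (a), $\mathbb E_je^{-Y_j}\le e^{-\mathbb E_jY_j/2}$. In (b), expand $X_j^m$ over ordered tuples of charges and condition successively to get $\mathbb E_jX_j^m\le m!H^{m-1}\mathbb E_jX_j$. Hence $\mathbb E_je^{X_j/(2H)}\le e^{\mathbb E_jX_j/H}$. Ville's inequality gives both claims. ∎
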